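# FLASHATTENTION ROUNDING DESTABILIZES THE OPTIMUM OF AN ATTENTION HEAD, HOWEVER HIGH THE PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-precision FlashAttention (FA) inflates attention logits under Muon. The existing analysis postulates a rank-one gradient error in a symmetric retrieval task, where the loss still converges to its optimum. We start from the rounding rule and prove that the optimum is unstable for a generic head that uses all of its dimensions. First, we compute the mean gradient error of round-to-nearest and stochastic rounding at machine epsilon $u$, for general smooth data and downstream losses. Second, we prove a sharp law for training started near the optimum. The logits rise together until they reach $\Theta(u^{-2})$, and the loss then increases by a constant **independent of $u$**. This takes time $\Theta(u^{-1})$ for small-step Muon with exact orthogonalization and $\Theta(u^{-2}\log(1/u))$ for gradient flow. For dithered rounding, we also classify the long-time behavior from every initialization. Runaway growth then forces rank-one errors and takes one dimension from the head, unless the task matrix itself is unbounded. Finally, we remove the driving force using one sampled key per row.

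## 1 INTRODUCTION

A recent study [1] traced the late growth of attention logits under Muon [2] to the rounded output that FA [3] saves for its backward pass. It also proved that a prescribed rank-one error produces quadratic logit growth in a retrieval model. There the error occupies a head direction that the task does not use, so the loss is unharmed. Other experiments find that errors in the same computation can ruin training [4, 5]. Three questions remain.

1. *What force does floating-point rounding exert on the query and key weights?*
2. *Must the resulting logit growth damage the model, and if so, when?*
3. *Does higher precision remove the damage or only postpone it?*

For the first question, Proposition 1 shows that the mean force has order $u^2$, even for unbiased rounding. It pushes the common component of the keys, a direction in which the true loss is exactly flat.

The second and third questions are answered by Theorem 1, our main result. An optimum is destabilized once the logits reach order $u^{-2}$, whichever of our optimizers is used. Higher precision delays this event but does not shrink the loss increase that we guarantee. No error direction or sign is postulated, and the data need no symmetry. Theorem 2 describes the long-time outcome under dithered rounding.

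The proof rests on a rank constraint. The common logit shift and the useful scores must share the same $h$ head dimensions. While the head stays near its optimum, the shift cannot align with the rounding force. We show that this misalignment would make the shift grow faster than the square of the distance travelled by the weights. A bilinear quantity cannot do that, so the head must leave the optimum.

## 2 PRELIMINARIES

**Attention head.** As in the theory of [1], we train the query and key matrices of one head on one query per sample. A sample supplies a query feature $z\in\mathbb R^d$, key features $(1,x_j)\in\mathbb R^{1+d'}$, and values $v_j\in\mathbb R^{d_v}$ for $j\le T$. The constant coordinate represents a key bias, or the shared embedding direction of [1]. The softmax scale is absorbed into $z$.

The parameters are $\theta=(W_Q,W_K)$, with $W_Q\in\mathbb R^{h\times d}$ and $W_K=[k,B]\in\mathbb R^{h\times(1+d')}$. Put
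$$w=W_Q^\top k,\qquad M=W_Q^\top B,\qquad S_j=z^\top w+z^\top Mx_j .$$
The output is $o=\sum_jP_jv_j$, where $P=\operatorname{softmax}(S)$. The sample loss $\ell(o)$ includes the frozen downstream network and the average over labels. The *common-mode lift* $z^\top w$ cancels in the softmax, so the population loss $L(M)=\mathbb E\,\ell(o)$ depends only on the *task matrix* $M$. We write $\mathrm{Logit}_{\max}=\operatorname{ess\,sup}\max_j|S_j|$.

**Rounded backward pass.** For $u=2^{-p}$, the floating-point grid has spacing $u\beta(x)$ near $x$, where $\beta(x)=2^{\lfloor\log_2|x|\rfloor}$. We ignore overflow and underflow. BF16 has $u=2^{-7}$.

The output is rounded coordinatewise to $\hat o=o+e$, either to nearest (RN) or by independent unbiased stochastic rounding (SR). All other operations are exact. FA computes
$$\mathrm dS_j=P_j\langle\nabla\ell(\hat o),\,v_j-\hat o\rangle,\tag{1}$$
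whereas the unfused backward pass (MATH) uses $v_j-o$ in place of $v_j-\hat o$. The mean computed gradient is
$$G=(G_Q,G_K)=(W_K\mathcal G^\top,\ W_Q\mathcal G),\qquad \mathcal G(M)=\mathbb E\sum_j\mathrm dS_j\,z\,(1,x_j^\top).\tag{2}$$

**Optimizers.** We consider three optimizers driven by $G$, without weight decay.

- *Exact Muon* replaces the nonzero singular values of each momentum matrix by one and takes a step of size $\eta$. The momentum coefficient is any number in $[0,1)$.
- *Gradient flow* is $\dot\theta=-G$.
- *NS5 flow* is $\dot W_A=-\mathcal N(G_A)$ for $A\in\{Q,K\}$, where $\mathcal N$ is Muon's Newton–Schulz map with a fixed stabilizer $\varepsilon>0$.

The map $\mathcal N$ divides its argument $X$ by $\|X\|_F+\varepsilon$ and then applies $3.4445x-4.7750x^3+2.0315x^5$ five times to the singular values. This polynomial is $x$ times a strictly positive polynomial in $x^2$. Hence
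$$\mathcal N(X)=\frac{HX}{\|X\|_F+\varepsilon}=\frac{XH'}{\|X\|_F+\varepsilon},\tag{3}$$
where the symmetric matrices $H,H'$ depend on $X$ and have spectra in a fixed compact subset of $(0,\infty)$.

One definition covers all three optimizers. Let $\|\theta\|$ be either $\max(\|W_Q\|_2,\|W_K\|_2)$ or the joint Frobenius norm, and let $\|\cdot\|_*$ be its dual. Fix $a\ge0$ and put $\phi(g)=g/(1+ag)$. A *descent path* is a Lipschitz curve $\theta(s)$ satisfying, almost everywhere,
$$\|\theta'\|\le1,\qquad -\langle G,\theta'\rangle\ge\phi(\|G\|_*)-u^3.\tag{4}$$

**Lemma 1.** *On any given bounded range of $s=\eta n$, linearly interpolated exact Muon is a descent path with $a=0$, provided $\eta$ is small enough depending on $u$. Both flows are descent paths when parametrized by Frobenius arc length, with $a$ independent of $u$ and $a=0$ for gradient flow. Their speeds $v=ds/dt$ satisfy*
$$c\min(\|G\|,1)\le v\le-C\langle G,\theta'\rangle$$
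*for constants $c,C>0$ independent of $u$.*

Appendix F proves the lemma, and Appendix A discusses related work.

## 3 THE MEAN FORCE EXERTED BY ROUNDING

**Assumption 1 (Smooth data).** *A sample is a pair $(\omega,b)$, with $b\in\mathbb R^{d_v}$ and law $p(\omega,b)\,\nu(d\omega)\,db$ for a finite measure $\nu$. Its features are uniformly bounded and have the form*
$$z=z_\omega,\qquad x_j=x_{\omega,j}+\Xi b,\qquad v_j=v_{\omega,j}+b$$
*for a fixed matrix $\Xi$. The functions $p(\omega,\cdot)$ are supported in a fixed ball and bounded in $C^2$. The loss is $C^4$ in $(o,b)$, with derivatives bounded on bounded sets. All bounds are uniform in $\omega$.*

The assumption gives the values a common offset with a smooth density, which spreads the output across rounding cells. The rest of the sample, $\omega$, is arbitrary.

Set $(\kappa_1,\kappa_2)=(1/24,1/12)$ for RN and $(0,1/6)$ for SR.

**Proposition 1 (Rounding force).** *Under Assumption 1, there are locally Lipschitz maps $\mu$ and $J$, independent of $u$, such that*
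$$\mathcal G(M)=[0,\nabla L(M)]+u^2[-\mu(M),J(M)]+O(u^3)\tag{5}$$
*uniformly on bounded sets. Here $\mu(M)=\int\rho_\omega(M)z_\omega\,\nu(d\omega)$ and*
$$\rho_\omega(M)=\sum_{i=1}^{d_v}\int\Big[\kappa_2\,p\,\partial_{o_i}^2\ell+\kappa_1\frac{d}{db_i}\big(p\,\partial_{o_i}\ell\big)\Big]\beta(o_i)^2\,db .$$

The proof is in Appendix B. The weight $\rho_\omega$ is nonnegative for SR with a convex loss. It is also nonnegative for both rounding rules whenever $o$ locally minimizes every sample's loss, as it does for a Bayes-optimal predictor. In these cases the force raises the logits, which is the sign observed in [1, 4].

## 4 THEORETICAL ANALYSES OF THE INSTABILITY

### 4.1 A Sharp Law for Floating-Point Rounding

**Assumption 2 (Fully used head).** *The matrix $M^\star$ has rank $h<d$. It is a local minimizer of $L$ on the manifold of rank-$h$ matrices, with positive definite Hessian on that manifold.*

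The optimum need not be global, and the task need not be realizable. Write $L^\star=L(M^\star)$ and $\mu=\mu(M^\star)$.

**Assumption 3 (General position).** *The vector $\mu$ lies neither in the column space of $M^\star$ nor in its orthogonal complement.*

This excludes two proper subspaces. Appendix C verifies all three assumptions for teacher heads of any rank $h<d$. The retrieval model of [1] falls outside them because it has a spare head dimension.

Fix a factorization $\theta^\star=(W_Q^\star,[0,B^\star])$ of $M^\star$. Taking $k=0$ is natural, since all three optimizers conserve $k$ when given exact gradients.

**Theorem 1.** *Under Assumptions 1–3, for RN or SR, there are $\Delta_0,\delta,u_0,c,C>0$, all independent of $u$, with the following property. Let $u\le u_0$ and $\|\theta(0)-\theta^\star\|\le\delta$. Consider either flow, or any descent path defined on $[0,C/u]$, and set*
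$$s^\dagger=\inf\{s:L(M(s))\ge L^\star+\Delta_0\}.$$

(i) ***Common-mode growth.*** *For $1\le s\le s^\dagger$,*
$$cs^2-C\le\mathrm{Logit}_{\max}\le Cs^2,\qquad \max_{i,j}|S_i-S_j|\le C,\qquad L-L^\star\le Cu^2s^2 .$$
*If $\rho_\omega(M^\star)\ge0$ for all $\omega$, the lower bound also holds for the largest signed logit.*

(ii) ***Loss of the optimum.*** *The loss reaches $L^\star+\Delta_0$, with*
$$c/u\le s^\dagger\le C/u,\qquad cu^{-2}\le\mathrm{Logit}_{\max}(s^\dagger)\le Cu^{-2}.$$

(iii) ***Time to damage.*** *Exact Muon with sufficiently small $\eta$ takes $\Theta(1/(\eta u))$ steps to reach $s^\dagger$. Each flow takes time $\Theta(u^{-2}\log(1/u))$.*

(iv) ***Arbitrary initialization.*** *For every $R_0$ there are $r_1,u_1>0$ such that, for $u\le u_1$, every gradient-flow trajectory with $\|\theta(0)\|\le R_0$ satisfies $\limsup_{t\to\infty}\|M(t)-M^\star\|_F\ge r_1$. Closeness to $\theta^\star$ is not required here.*

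The proof is in Appendix D. Logit growth without loss damage and growth with damage are thus consecutive stages of one trajectory. The first stage lasts while $\mathrm{Logit}_{\max}\ll u^{-2}$.

The optimizer changes the time scale but not the order of this threshold. Exact Muon travels at unit speed however weak the force is. A fixed stabilizer removes that advantage in the limit $u\to0$, although the constants for NS5 flow depend on $\varepsilon$.

### 4.2 Runaway Growth Captures a Head Dimension

To follow trajectories beyond $s^\dagger$, we use the classical additive model of rounding. The error $e$ is independent of the sample, with $\mathbb Ee=0$ and $\mathbb E|e|^2=\varrho>0$. This is exact for fixed-point rounding with uniform subtractive dither [6].

**Theorem 2.** *Take the additive model, the loss $\ell(o)=\frac12|o-o^{\rm tar}|^2$, and any bounded distribution of features and targets with $\mathbb Ez\ne0$. Put $\hat m=\mathbb Ez/|\mathbb Ez|$. For every $\varrho,\varepsilon>0$ and every initialization, NS5 flow satisfies at least one of the following.*

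(i) ***Unbounded task matrix.*** $\sup_t\|M(t)\|_F=\infty$.

(ii) ***Centering.*** $\int_0^\infty|M(t)^\top\hat m|^2\,dt/(1+t)<\infty$.

(iii) ***Capture.*** *We have $|w|=\Theta(t^2)$ and $w/|w|\to\hat m$. The errors in $G_Q$ and $G_K$ have norm $\Theta(t)$ and are within $O(\log^{3/2}t)$ of rank-one matrices. Every limit point $M_\infty$ of $M(t)$ satisfies*
$$\operatorname{rank}\big((I-\hat m\hat m^\top)M_\infty\big)\le h-1 .$$

*Consequently, let $\mathcal K$ be any compact set of rank-$h$ matrices whose column spaces neither contain $\hat m$ nor are orthogonal to it. If $M(t)$ is bounded, the fraction of $[0,t]$ that it spends in $\mathcal K$ tends to zero.*

The proof is in Appendix E. One may take $\mathcal K$ to be a fixed neighborhood of an optimum in general position, independent of $\varrho$.

In the capture case, the rank-one error assumed in [1] emerges from the dynamics, and one head dimension is tied to the mean query. For $h=1$, the limiting head ranks the keys identically for all queries with $z^\top\hat m>0$. This is an extreme form of the column-selective attention reported in [1].

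## 5 MITIGATING THE INSTABILITY WITHOUT MORE PRECISION

The force $\mu$ comes from the nonzero row sum $\zeta=\sum_j\mathrm dS_j$. Existing corrections subtract $\zeta P$, using additional tile matrix products [7, 8]. A one-sample version of this projection is enough. Draw $j^\star\sim P$, independently of the rounding, and use
$$\mathrm dS'_j=\mathrm dS_j-\zeta\,\mathbf 1\{j=j^\star\}.$$
The index can be drawn by reservoir sampling in the forward sweep. After the usual backward sweep, the correction changes one query gradient and one key gradient, at cost $O(h)$ per row.

**Proposition 2.** *At any precision, $\sum_j\mathrm dS'_j=0$ on every sample, and the mean of $\mathrm dS'$ over $j^\star$ is the MATH score gradient. All three optimizers therefore conserve $k$. For the squared loss with SR or additive rounding, the mean corrected gradient is the exact gradient, so the loss is nonincreasing along both flows.*

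The proof is in Appendix F. In the example of Appendix C with SR, the same forward pass thus gives a monotone loss with the correction and a loss increase to $L^\star+\Delta_0$ without it.

## 6 CONCLUSION

Rounding the saved FA output destabilizes a fully used attention head in general position, however high the precision. The critical logit has order $u^{-2}$, and exact Muon reaches it in time of order $u^{-1}$.

The results concern one head, mean gradients, small steps, and an exact constant key direction. They do not cover rotary embeddings or the rounding of other tensors. Long-time avoidance of the optimum is proved only in the additive model, and we do not determine which alternative of Theorem 2 a given initialization selects. We have not benchmarked the correction.

## A RELATED WORK

**Errors in the FA backward pass** were linked to the saved output by Qiu and Yao [4]. Xie et al. [5] showed that even SR can fail, because the incoming gradient depends on the rounding that the backward pass reuses. That mechanism is theirs, and Proposition 1 puts it in the quantitative form our dynamics require. Chen et al. [7] and Sun and Wang [8] studied the broken row sum and the projection that Section 5 randomizes. Xie et al. [9] traced several numerical faults to a shared query–key runaway. For attention, these works give gradient-level analyses and training experiments. Theorem 1 adds a proof of instability with matching bounds on its onset.

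**Numerically driven growth** is analyzed for attention in [1], under the prescribed error discussed above. Liu et al. [10] prove a related feedback loop between classifier and feature means, caused by rounding in the cross-entropy. The competition for head dimensions is the additional ingredient here.

**Steepest descent** in the spectral norm describes exact Muon [11]. Our normalized potential $\gamma$ is adapted from margin-monotonicity arguments for homogeneous networks [12, 13]. Theorem 1(iv) also uses the balance invariant of [14].

## B PROOF OF PROPOSITION 1

**Step 1. Average over rounding cells.** A cell is an interval between consecutive grid points. Cells in a bounded region have length $O(u)$. Suppose $\chi=O(u^2)$ has mean zero on every cell in some coordinate, and $f$ is Lipschitz with bounded support. Replacing $f$ on each cell by its value at an endpoint gives
$$\int f\chi=O(u^3).\tag{6}$$

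Let $\alpha_1(x)$ and $\alpha_2(x)$ be the first two moments of the rounding error at $x$. Consider a cell of length $\Delta$, and let $\xi$ be the distance to its nearer endpoint.

- For SR, $\alpha_1=0$ and $\alpha_2=\xi(\Delta-\xi)$, which has mean $\Delta^2/6$.
- For RN, $\alpha_2=\xi^2$ has mean $\Delta^2/12$. The function $\alpha_1$ has mean zero, and its primitive $-\xi^2/2$ vanishes on the grid and has mean $-\Delta^2/24$.

For $i\ne j$, the rounding average of $e_ie_j$ is $\alpha_1(o_i)\alpha_1(o_j)$, which has zero cell means.

Given $\omega$, the weights $P$ do not depend on $b$, because $b$ shifts all scores equally. Thus $o=\bar v_\omega(M)+b$ is a translate of $b$. Let $\mathbb E_e$ average over the rounding. By (6),
$$\int f\,\mathbb E_e[e_ie_j]\,db=\mathbf 1\{i=j\}\,\kappa_2u^2\int f\beta(o_i)^2db+O(u^3).$$
For $f\in C^2$, integration by parts followed by (6) gives
$$\int f\,\mathbb E_e[e_i]\,db=\kappa_1u^2\int\partial_{b_i}f\,\beta(o_i)^2db+O(u^3).$$

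**Step 2. Expand the gradient.** Put
$$F(e)=\sum_jP_j\langle\nabla\ell(o+e),v_j-o-e\rangle\,z(1,x_j^\top),$$
and let $F_i,F_{ij}$ be its derivatives at $e=0$. We have $\mathbb EF(0)=[0,\nabla L]$. Expand $F$ to second order, with remainder $O(u^3)$, and apply Step 1 to $pF_i$ and $pF_{ij}$. The coefficient of $u^2$ in $\mathcal G$ is
$$\sum_i\iint\Big[\kappa_1\frac{d}{db_i}(pF_i)+\frac{\kappa_2}{2}pF_{ii}\Big]\beta(o_i)^2\,db\,\nu(d\omega).$$

The bracket and $\bar v_\omega$ are locally Lipschitz in $M$, uniformly in the sample. The function $\beta^2$ has locally bounded variation, so its translates are Lipschitz in $L^1$ on bounded sets. The coefficient is therefore locally Lipschitz.

The first column of $F$ is $-\langle\nabla\ell(o+e),e\rangle z$. The first columns of $F_i$ and $F_{ii}$ are thus $-z\,\partial_{o_i}\ell$ and $-2z\,\partial_{o_i}^2\ell$, which gives the formula for $\mu$. □

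## C AN EXAMPLE SATISFYING THE ASSUMPTIONS

Take any $M^\star$ of rank $h$, with $1\le h<d$, and let $T\ge2$. Let $z$ be uniform on a closed ball that meets neither the column space of $M^\star$ nor its orthogonal complement. Independently, draw the $x_j=v_j$ i.i.d. from a compactly supported $C^2$ density. Use the squared loss, with the output of the teacher head $M^\star$ as target.

Assumption 1 holds with $b=x_1$, $\omega=(z,x_2-x_1,\dots,x_T-x_1)$, and $\Xi=I$.

The Hessian of $L$ at $M^\star$ in a direction $X\ne0$ is $\mathbb E|\mathrm{Cov}_P(x)X^\top z|^2$. Almost surely $X^\top z\neq0$ and the numbers $z^\top Xx_j$ are distinct. The Hessian is therefore positive, which gives Assumption 2.

Finally, $\rho_\omega(M^\star)$ is nonnegative with positive integral. Hence $\mu$ is a positive multiple of a point of the ball, which gives Assumption 3.

## D PROOF OF THEOREM 1

### D.1 Notation and Basic Inequalities

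Constants may depend on the model, $\theta^\star$, the optimizer, and $a$, but never on $u$. Write $D=\|M-M^\star\|_F$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the column and row spaces of $M$.

The gradient of $L$ on the rank-$h$ manifold is $\Pi\nabla L+(I-\Pi)\nabla L\,\Pi'$. Assumptions 2 and 3 therefore give $r_0,\lambda,\Lambda>0$ and $\alpha\in(0,1]$ with the following property. Every $M$ of rank at most $h$ with $D\le r_0$ has rank $h$ and satisfies
$$\lambda D^2\le L-L^\star\le\Lambda D^2,\qquad \|\Pi\nabla L\|_F+\|\nabla L\,\Pi'\|_F\ge\lambda D,\tag{7}$$
$$\lambda\le|\Pi\mu|\le|\mu|/(1+\alpha).\tag{8}$$
We work in this region. Since $M=W_Q^\top B$ has rank $h$, its column space equals that of $W_Q^\top$. In particular $\Pi w=w$, so (8) gives
$$|\mu||w|\ge(1+\alpha)\,\mu^\top w .\tag{9}$$

With $J^\star=J(M^\star)$, define
$$V=L-L^\star+u^2\langle J^\star,M-M^\star\rangle+\frac{u^4\|J^\star\|_F^2}{2\lambda},\qquad y=\mu^\top w-u^{-2}V .$$
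Completing the square gives $V\ge\lambda D^2/2$, so $y\le\mu^\top w$. By (2) and (5),
$$G=-u^2\nabla y+Z,\qquad \|Z\|_*\le Cu^2(D+u)\|\theta\|.\tag{10}$$

Take $\delta\le1$ and set
$$R=\|\theta^\star\|+1+s\ge\|\theta(s)\|,\qquad \gamma=y/R^2 .$$
Since $|w|\le R^2$, we always have $\gamma\le|\mu|$.

**Lemma 2 (Growth inequalities).** *Suppose $D\le r_0$, and either $a=0$ or $R\le u^{-3/2}$. There are constants $C_1,C_2$ such that, with $\epsilon=C_1(D+\sqrt u)$, we have $\|Z\|_*\le u^2\epsilon R$ and, almost everywhere,*
$$y'\ge|W_Q\mu|-\epsilon R,\tag{11}$$
$$R\gamma'\ge-\epsilon,\tag{12}$$
$$R\gamma'\ge\alpha\gamma-C_2/(uR)^2-\epsilon .\tag{13}$$

*Proof.* The function $\phi$ is increasing and 1-Lipschitz, and $\phi(x)\ge x-ax^2$. Put $g=\min(\|\nabla y\|_*,3|\mu|R)$. By (4) and (10),
$$u^2y'\ge\phi(u^2g)-2\|Z\|_*-u^3 .$$
Since $au^2g^2\le C\sqrt u\,R$, we obtain $y'\ge g-\epsilon R$ for a suitable $C_1$.

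We bound $\|\nabla y\|_*$ from below by differentiating $y$ in three directions.

1. Varying only $k$ gives $\|\nabla y\|_*\ge|W_Q\mu|$.
2. The direction $(W_Q,[k,-B])$ has norm $\|\theta\|$. Along it, $M$ has derivative $0$ and $w$ has derivative $2w$. Hence $R\|\nabla y\|_*\ge2\mu^\top w\ge2y$.
3. Choose an orthogonal matrix $\Omega$ with $\Omega w=|w|\mu/|\mu|$. The direction $(W_Q\Omega^\top,[k,0])$ has norm at most $\|\theta\|$. Along it, $M$ has derivative $\Omega M$ and $w$ has derivative $\Omega w+w$. By (9),
$$R\|\nabla y\|_*\ge|\mu||w|+\mu^\top w-u^{-2}\langle\nabla V,\Omega M\rangle\ge(2+\alpha)y-C_2u^{-2}.$$

Each of the three final lower bounds on $\|\nabla y\|_*$ is at most $3|\mu|R$, so each also bounds $g$. The claims follow from $R\gamma'=y'/R-2\gamma$. □

### D.2 Proof of Theorem 1(i) and (ii)

We show that $\gamma$ becomes positive, stays positive until $R$ has order $1/u$, and would then exceed its upper bound if the loss stayed small.

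**Step 1. Make $\gamma$ positive.** Choose $s_0\in(0,1/2]$ such that the following hold on the ball $\|\theta-\theta^\star\|\le2s_0$:

- $D\le r_0$;
- the $h$th singular values of $W_Q$ and $B$ are bounded below;
- $|W_Q\mu|\ge c_0>0$.

The last condition is possible by (8). If $\delta\le s_0$, the path stays in this ball on $[0,s_0]$.

Let $f=L-L^\star$. Its exact gradient in $\theta$ is $(B\nabla L^\top,[0,W_Q\nabla L])$, whose dual norm is at least $c\sqrt f$ by (7). On the ball, $G$ is bounded and differs from this gradient by $O(u^2)$. Thus (4) gives $f'\le-c\sqrt f+Cu^2$, and so
$$\sqrt{f(s)}\le\max\big\{\sqrt{f(0)}-cs/4,\ 2Cu^2/c\big\}.$$
Consequently $D=O(\delta+u^2)$ on $[0,s_0]$, and $D=O(u^2)$ on $[s_1,s_0]$ for some $s_1=O(\delta)$.

At $s_1$ we have $|k|\le\delta+s_1$ and $V=O(u^4)$, so $y(s_1)\ge-C(\delta+u^2)$. On $[s_1,s_0]$, inequality (11) gives $y'\ge c_0-C\sqrt u$. For all small $\delta$ and $u$, it follows that $y(s_0)\ge c_0s_0/2$. In other words,
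$$\gamma(s_0)\ge2\gamma_0,\qquad \gamma_0=\frac{c_0s_0}{4R(s_0)^2}.$$

**Step 2. Fix the constants.** Choose $K$ with $C_2/K^2\le\alpha\gamma_0/4$. Then choose $r\in(0,r_0)$ with
$$2C_1\sqrt{rC_3K}\le\gamma_0/2,\qquad C_1r\le\alpha\gamma_0/8,\qquad\text{where } C_3=\sqrt{2|\mu|/\lambda}.$$
Set $\Delta_0=\lambda r^2$ and $K'=K\exp(4|\mu|/(\alpha\gamma_0))$. Finally, take $\delta$ and $u_0$ small enough that Step 1 applies, that $s^\dagger>s_0$, and that for $u\le u_0$,
$$C_1\sqrt u\log(K/u)<\gamma_0/2,\quad C_1\sqrt u\le\alpha\gamma_0/8,\quad R(s_0)<K/u,\quad K'/u\le u^{-3/2}.$$
By (7) and continuity, $D\le r$ up to $s^\dagger$.

**Step 3. Preserve $\gamma$ while $R\le K/u$.** As long as $\gamma\ge0$, we have
$$\lambda D^2/2\le V\le u^2\mu^\top w\le u^2|\mu|R^2,\qquad\text{so}\quad D\le C_3uR.\tag{14}$$
Before $s^\dagger$ this gives $D\le\sqrt{rC_3uR}$. By (12), the decrease of $\gamma$ after $s_0$ is at most
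$$C_1\int_1^{K/u}\big(\sqrt{rC_3uR}+\sqrt u\big)\frac{dR}{R}<\gamma_0 .$$
By continuity, $\gamma>\gamma_0$ until either $s=s^\dagger$ or $R=K/u$.

**Step 4. Force the exit.** Suppose $s<s^\dagger$, $K/u\le R\le K'/u$, and $\gamma\ge\gamma_0$. Then (13) gives
$$R\gamma'\ge\alpha\gamma_0/2 .\tag{15}$$
So $\gamma\ge\gamma_0$ persists. If $R$ reached $K'/u$ before $s^\dagger$, integrating (15) would give $\gamma\ge2|\mu|$, which is impossible. Hence $R(s^\dagger)\le K'/u$.

At $s^\dagger$, inequalities (7) and (14) give $\Delta_0\le\Lambda C_3^2u^2R^2$. Therefore $s^\dagger=\Theta(1/u)$.

A flow cannot stall before this point. On $[0,s_0]$, the first column of $G_K$ has norm at least $u^2(c_0-C(\delta+u))$. Afterwards, the second direction in Lemma 2 and (10) give $\|G\|_*\ge u^2(2\gamma_0-\epsilon)R\ge u^2\gamma_0R$. Thus, for small $\delta$ and $u$,
$$\|G\|_*\ge cu^2R\tag{16}$$
wherever the path is defined before the exit. By Lemma 1 the speed is bounded below there, so the flow reaches $s^\dagger$.

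**Step 5. Read off the logits.** On $[s_0,s^\dagger]$ we have $\gamma_0R^2\le\mu^\top w\le|\mu|R^2$. Since $M$ is bounded, $S_j=z^\top w+O(1)$. This bounds the spread within each row and gives $\mathrm{Logit}_{\max}\le CR^2$.

For the lower bound,
$$\gamma_0R^2\le\int\rho_\omega(M^\star)\,z_\omega^\top w\,\nu(d\omega)\le C\operatorname{ess\,sup}|z^\top w|.$$
The absolute value is unnecessary when $\rho_\omega(M^\star)\ge0$. The loss bound in (i) follows from (7) and (14). Evaluating the logit bounds at $s^\dagger=\Theta(1/u)$ completes (ii). □

### D.3 Proof of Theorem 1(iii)

For exact Muon, apply (ii) with $s=\eta n$.

For the flows, the elapsed time is $\int_0^{s^\dagger}ds/v$. Lemma 1 and (16) give $v\ge cu^2R$, so this time is $O(u^{-2}\log(1/u))$.

For the lower bound, consider a subinterval of $[s_0,s^\dagger]$ on which $R$ runs from $x$ to $2x$. Lemma 1 and (10) give $v\le Cu^2(y'+\epsilon R)$. Since $0\le y\le|\mu|R^2$, we obtain $\int v\,ds\le Cu^2x^2$. By Cauchy–Schwarz,
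$$\int\frac{ds}{v}\ge\frac{x^2}{\int v\,ds}\ge cu^{-2}.$$
There are $\log_2(1/u)-O(1)$ disjoint subintervals of this kind. □

### D.4 Proof of Theorem 1(iv)

Constants may now depend on $R_0$. Suppose that $D(t)\le r_1\le r_0$ for all large $t$, and consider only those times.

**Step 1. Control the factorization.** By (2), gradient flow conserves $W_QW_Q^\top-kk^\top-BB^\top$. Hence $BB^\top\preceq W_QW_Q^\top+R_0^2I$. Multiplying by $B^\top$ and $B$ gives
$$\|B\|_2^4\le\|M\|_2^2+R_0^2\|B\|_2^2 .$$
So $B$ is bounded, and $\sigma_h(W_Q)\ge\sigma_h(M)/\|B\|_2\ge c$. Taking the trace of the invariant gives $\|\theta\|\le C(1+|k|)$.

**Step 2. Bound the gradient below.** We have $|\nabla_ky|=|W_Q\mu|\ge c$ by (8). With $W_Q^+$ the pseudoinverse, direct differentiation gives
$$(\nabla_{W_Q}y)\,\Pi=k(\Pi\mu)^\top+B\,(W_Q^+\nabla_By)^\top .$$
Thus $|k|\le C\|\nabla y\|$, and so $\|\nabla y\|\ge c_1\|\theta\|$ for some $c_1>0$.

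**Step 3. Reach a contradiction.** For small $r_1$ and $u$, equation (10) gives $\|Z\|\le u^2c_1\|\theta\|/4$. Hence $\|G\|\ge cu^2$, and the trajectory has infinite length. In arc length,
$$y'\ge\|\nabla y\|-2u^{-2}\|Z\|\ge c_1\|\theta\|/2\ge c .$$
Therefore $y\to\infty$, $\|\theta\|\to\infty$, and $y-c_1\|\theta\|^2/4$ is nondecreasing.

Set $\gamma_0=c_1/8$. Choose $K$ with $C_2/K^2\le\alpha\gamma_0/4$, and shrink $r_1,u_1$ so that $\epsilon\le\alpha\gamma_0/4$. At some $s_2$ we have $y\ge\gamma_0\|\theta\|^2$ and $\|\theta\|\ge\max(1,K/u)$.

Redefine $R=\|\theta(s_2)\|+s-s_2$. The proof of Lemma 2 uses only $R'=1$ and $R\ge\max(1,\|\theta\|)$, and here $a=0$. So (15) holds for all $s\ge s_2$, which contradicts $\gamma\le|\mu|$. □

## E PROOF OF THEOREM 2

Assume that $M(t)$ is bounded. In this section, matrix norms are Frobenius norms, and constants may depend on the trajectory, $\varrho$, and $\varepsilon$.

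**Step 1. Identify an exact potential.** Averaging (1) over $e$ gives $P_j\langle o-o^{\rm tar},v_j-o\rangle-\varrho P_j$. Hence $\mathcal G=[-m,\nabla V]$, where now
$$m=\varrho\,\mathbb Ez,\qquad V=L-\varrho\,\mathbb E\log\sum_je^{z^\top Mx_j}.$$
With $y=m^\top w-V$ we have $G=-\nabla y$, that is,
$$G_Q=-km^\top+B\nabla V^\top,\qquad G_K=[-W_Qm,\ W_Q\nabla V].$$
Put $\Gamma=\max(\|G_Q\|,\|G_K\|)$. By (3), $\|\theta\|=O(1+t)$ and
$$\dot y\ge c\min(\Gamma,\Gamma^2).\tag{17}$$

**Step 2. Bound the task keys.** The matrix $B^\top G_K=M^\top\mathcal G$ is bounded. By the second form of (3), $\|B^\top\dot W_K\|\le C/(\|G_K\|+\varepsilon)$. Since $B^\top\dot B$ is a submatrix of $B^\top\dot W_K$,
$$\frac{d}{dt}\|B\|^2\le\frac{C}{\|G_K\|+\varepsilon}.\tag{18}$$
In particular $\|B\|^2\le C(1+t)$.

**Step 3. A bounded potential gives centering.** We have
$$|M^\top m|=|B^\top W_Qm|\le C\sqrt{1+t}\ \Gamma .$$
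Since $M$ is bounded, (17) gives $\dot y\ge c|M^\top m|^2/(1+t)$. If $y$ is bounded, this proves (ii).

**Step 4. An unbounded potential grows quadratically.** Otherwise $y\to\infty$. For large $t$,
$$y/2\le k^\top W_Qm\le|k|\,\|G_K\|,\qquad \|G_Q\|\ge|k||m|-C\sqrt t .$$
If $|k||m|\ge2C\sqrt t$, multiplying these bounds gives $\Gamma^2\ge|m|y/4$. If not, the first bound gives $\Gamma\ge cy/\sqrt t$. Thus, for large $t$,
$$\dot y\ge c\min\big(\sqrt y,\ y/\sqrt t,\ y^2/t\big)\ge\min\big(c\sqrt y,\ 3y/t\big).$$
The ratio $\xi=y/t^2$ therefore satisfies $t\dot\xi\ge\min(c\sqrt\xi,3\xi)-2\xi$. The right side is positive for $0<\xi<c^2/4$, so $\liminf\xi>0$.

Put $q=W_Q\hat m$. Since $\|\theta\|=O(t)$, we conclude that
$$q^\top k=\Theta(t^2),\qquad |q|=\Theta(t),\qquad |k|=\Theta(t).$$

**Step 5. Derive the rank-one structure.** Now $\|G_K\|\ge ct$, so (18) improves to $\|B\|^2=O(\log t)$. Consequently $\|G_Q\|=\Theta(t)$, while $G_Q(I-\hat m\hat m^\top)=O(\sqrt{\log t})$. The first form of (3) gives
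$$\dot W_Q(I-\hat m\hat m^\top)=O(\sqrt{\log t}/t).$$
Integrating yields
$$W_Q=q\hat m^\top+O(\log^{3/2}t),\qquad w=(q^\top k)\hat m+O(t\log^{3/2}t).$$
This proves the claims about $w$.

Let $\mathcal E=\mathcal G-[0,\nabla L]$, a bounded matrix with first column $-m$. The two gradient errors are
$$W_K\mathcal E^\top=-km^\top+O(\sqrt{\log t}),\qquad W_Q\mathcal E=q\,(\hat m^\top\mathcal E)+O(\log^{3/2}t).$$
Both leading terms have rank one and norm $\Theta(t)$.

The matrix $[w,M]=W_Q^\top W_K$ has rank at most $h$. Dividing its first column by $|w|$ and passing to the limit gives $\operatorname{rank}[\hat m,M_\infty]\le h$. This completes (iii).

**Step 6. Bound the time spent in $\mathcal K$.** On $\mathcal K$ we have $\operatorname{rank}[\hat m,M]=h+1$ and $|M^\top\hat m|\ge c$. In case (iii), no limit point lies in $\mathcal K$, so the trajectory eventually avoids it. In case (ii),
$$\int_0^\infty\mathbf 1\{M(t)\in\mathcal K\}\frac{dt}{1+t}<\infty,$$
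and Kronecker's lemma shows that the time fraction tends to zero. □

## F PROOFS OF SUPPORTING RESULTS

### F.1 Proof of Lemma 1

Changing the integration variable from $b$ to $o$ shows that $\mathcal G$ is continuous in $M$ under Assumption 1. Hence $G$ is uniformly continuous on bounded sets.

For exact Muon, use the spectral norm. The momentum is a positive multiple of a geometrically weighted average $\widetilde G$ of past gradients. Each step has length at most $\eta$, so $\|\widetilde G-G(\theta(s))\|_*\to0$ uniformly on bounded ranges of $s$ as $\eta\to0$. The update satisfies $-\langle\widetilde G,\theta'\rangle=\|\widetilde G\|_*$. Therefore
$$-\langle G,\theta'\rangle\ge\|G\|_*-2\|\widetilde G-G\|_*,$$
which gives (4) for small $\eta$.

For gradient flow, $v=\|G\|=-\langle G,\theta'\rangle$.

For NS5 flow, (3) gives $v=\Theta\big(\|G\|/(\|G\|+\varepsilon)\big)$. It also shows that the cosine between $\dot\theta$ and $-G$ is at least a constant $c>0$. These facts give the speed bounds. Near zero, $\mathcal N(X)=c'X+O(\|X\|_F^2)$ with $c'>0$, so the cosine is also at least $1-C\|G\|$. For large enough $a$, we have $\max(c,1-Cg)\ge1/(1+ag)$ for all $g\ge0$. This proves (4). □

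### F.2 Proof of Proposition 2

The corrected row sum is $\zeta-\zeta=0$. By (1), $\zeta=\langle\nabla\ell(\hat o),o-\hat o\rangle$, so
$$\mathbb E_{j^\star}\,\mathrm dS'_j=\mathrm dS_j-\zeta P_j=P_j\langle\nabla\ell(\hat o),v_j-o\rangle .$$
The zero row sum makes the first column of $G_K$ vanish on every sample. Momentum, exact orthogonalization, and $\mathcal N$ all preserve a zero column, so $k$ is constant.

For the squared loss and unbiased rounding, $\mathbb E_e\nabla\ell(\hat o)=\nabla\ell(o)$. The mean corrected gradient is then exact, and both flows move in descent directions of $L$. □
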